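# How much an outlier adds to the Perceptron mistake bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that examples have length at most 1 and that some weight vector of length at most $U\ge1$ classifies all but $k\ge1$ of them with separation 1. Without these $k$ outliers, the Perceptron algorithm makes at most $U^2$ mistakes. With them, its absolute loss analysis adds a term of order $kU$. This paper determines, up to constant factors, how far that term can be reduced when the dimension is unrestricted. For deterministic algorithms that predict with a weight vector, the optimal mistake bound is $U^2+\Theta(k\min(k,U))$, and it is attained in polynomial time when $k$ and $U$ are known. For arbitrary deterministic algorithms, with no limit on computation, the optimal bound is $U^2+\Theta(k)$. For randomized algorithms it is $U^2/2+\Theta(k)$ in expectation. In each case the coefficient of $U^2$ is exactly that of the separable case.

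*Keywords:* Learning algorithms; Mistake bounds; Lower bounds; Outliers; Randomized classification algorithms

## 1. Introduction

The Perceptron mistake bound is one of the few guarantees in machine learning that is optimal down to its constant. If examples have length at most 1, and a vector of length at most $U$ classifies them with separation 1, then the algorithm makes at most $U^2$ mistakes [13]. In high dimension, every deterministic algorithm can be forced to make $\lfloor U^2\rfloor$.

Bylander [4] derives this bound from an absolute loss bound and shows that randomization halves it. His analysis also allows the comparison vector to fail on $k$ trials, called *outliers* here [4, Theorem 7 and footnote 5]. An outlier can have an absolute loss of $U+1$, and the resulting bound for the Perceptron algorithm is $U^2+2(U+1)k$. Thus a single bad label is charged about $2U$ mistakes.

This paper shows how much of that charge is necessary. The answer depends on whether the algorithm is *linear*, that is, whether it predicts with a weight vector chosen before the example is seen. The following bounds hold for $U\ge1$ and $k\ge1$. The lower bounds need dimension $\lfloor U^2\rfloor$, and the upper bounds hold in every dimension.

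| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Perceptron (integer $U$) | $U^2+(U+1)k$ | $U^2+2(U+1)k$ (known) |
| Deterministic linear | $U^2+\frac14k\min(k,U)$ | $U^2+172k\min(k,U)$ |
| Deterministic | $\lfloor U^2\rfloor+2k$ | $U^2+120k$ |
| Randomized (expected) | $\lfloor U^2\rfloor/2+k$ | $U^2/2+60k$ |

The upper bound in the second row uses polynomial time and knowledge of $k$ and $U$. The last two rows need neither $k$ nor $U$, but their algorithm is not known to be efficient. A further lower bound applies to any hypothesis computed from $m$ linear functions, such as a network with $m$ units in its first layer. It shows that a deterministic bound of $U^2+O(k)$ requires $m=\Omega(\min(k,U^2))$.

Several earlier results reduce the charge per outlier by enlarging the first term. General conversions turn a mistake bound $d$ into a bound $O(d+k)$ [1,6]. The sharpest result of this kind, by Filmus, Hanneke, Mehalel and Moran [8], is $2k+O(\sqrt{kd}+d)$ for classes of Littlestone dimension $d$. It has a better coefficient of $k$ than the bound above, but it does not keep the coefficient of $d$ at 1. In fact, a bound $d+O(k)$ is false for general classes: with $2^d$ experts and one outlier, the optimal bound is $d+\log_2d+O(1)$ [6]. Birnbaum and Shalev-Shwartz [3] lower the coefficient of $k$ by a kernel method, again with a larger term in place of $U^2$. Mohri and Rostamizadeh [12] survey bounds for the Perceptron algorithm itself. I know of no earlier bound that keeps the term $U^2$ and charges an amount independent of $U$ for the outliers.

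The lower bounds are explicit adversaries. Most of the work lies in showing that they cannot be improved. Both new algorithms use the fact that an adversary can approach $U^2$ mistakes only with nearly orthogonal examples, and an outlier does little harm among such examples. When examples are correlated, a second-order update makes extra progress, which pays for guarding against outliers. The analysis borrows the matrix of the second-order Perceptron [5], the capped step of the passive-aggressive algorithm [7], exponentially weighted averaging [9,10], experts that guess their own corrections [2], and a PAC-Bayesian change of measure [11].

## 2. Preliminaries

A *trial* $S_t=(\boldsymbol x_t,y_t)$ consists of an example $\boldsymbol x_t\in\mathbb R^n$ and a label $y_t\in\{-1,1\}$. Its *signed example* is $\boldsymbol z_t=y_t\boldsymbol x_t$. Except in Theorem 6, it is assumed that $\|\boldsymbol x_t\|\le1$ in the Euclidean norm. For examples of length at most $X$, rescaling replaces $U$ by $UX$.

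Following [4], the absolute loss of a comparison vector on a classification trial is

$$\text{Abs-Loss}(\boldsymbol u,S_t)=\max(0,\,1-\boldsymbol u\cdot\boldsymbol z_t).$$

The trial is an *outlier* for $\boldsymbol u$ if this loss is positive. A *$(U,k)$-sequence* is a finite sequence of trials on which some $\boldsymbol u$ with $\|\boldsymbol u\|\le U$ has at most $k$ outliers.

An algorithm sees $\boldsymbol x_t$, predicts $\widehat y_t$, and then sees $y_t$. It makes a mistake if $y_t\widehat y_t\le0$, and 0-1-Loss$(A,S)$ is the number of mistakes of $A$ on $S$. A deterministic algorithm is *linear* if $\widehat y_t=\boldsymbol w_t\cdot\boldsymbol x_t$, where $\boldsymbol w_t$ is determined by the earlier trials. It has *width $m$* if

$$\widehat y_t=f_t(\boldsymbol w_{t,1}\cdot\boldsymbol x_t,\ldots,\boldsymbol w_{t,m}\cdot\boldsymbol x_t),$$

where the vectors and the arbitrary function $f_t$ are determined by the earlier trials. Neither definition restricts memory or computation.

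The standard basis vectors are written $\boldsymbol e_i$. An adversary can use them to spend any remaining length of the comparison vector.

**Observation 1.** *Let $n\ge\lfloor U^2\rfloor$, and let $B\le U^2$ be an integer. Suppose that the examples so far and a vector $\boldsymbol u$ are supported on the first $B$ coordinates, that $\|\boldsymbol u\|^2\le B$, and that $\boldsymbol u$ has at most $k$ outliers. Then the trials can be extended to a $(U,k)$-sequence on which a given deterministic algorithm makes $\lfloor U^2\rfloor-B$ more mistakes.*

To do so, present $\boldsymbol e_i$ for $B<i\le\lfloor U^2\rfloor$, choose a label that causes a mistake, and set $u_i$ equal to that label.

## 3. Lower bounds

In Sections 3.1 and 3.2, $U\ge1$, $k\ge1$ and $n\ge\lfloor U^2\rfloor$.

### 3.1. Bounds for classes of algorithms

The first bound is the standard repetition argument [10], included for comparison.

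**Theorem 2.** *Every deterministic algorithm makes at least $\lfloor U^2\rfloor+2k$ mistakes on some $(U,k)$-sequence. Every randomized algorithm makes at least half that many in expectation on some $(U,k)$-sequence.*

**Proof.** Present $\boldsymbol e_1$ on $2k+1$ trials, each time with a label that causes a mistake. One of $\pm\boldsymbol e_1$ has at most $k$ outliers. Apply Observation 1 with $B=1$.

For a randomized algorithm, give the same examples independent uniform labels. Every labeling is a $(U,k)$-sequence, and each trial is a mistake with probability at least $1/2$. □

Against a linear algorithm, the adversary can use a regular simplex, the usual extremal example for the centerpoint theorem.

**Theorem 3.** *Let $r$ be an integer with $1\le r\le U$. Every deterministic linear algorithm makes at least*

$$\lfloor U^2\rfloor+k+r(k+1-r)$$

*mistakes on some $(U,k)$-sequence. For a suitable $r$, this is at least $U^2+\frac14k\min(k,U)$.*

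**Proof.** Let $\boldsymbol v_0,\ldots,\boldsymbol v_r$ be unit vectors in the first $r$ coordinates with $\boldsymbol v_i\cdot\boldsymbol v_j=-1/r$ for $i\ne j$. Their sum is zero, so on every trial some $i$ satisfies $\boldsymbol w_t\cdot\boldsymbol v_i\le0$. Presenting $(\boldsymbol v_i,1)$ causes a mistake.

After $(r+1)(k+1)-1$ such trials, some $\boldsymbol v_i$ has appeared at most $k$ times. The vector $\boldsymbol u=-r\boldsymbol v_i$ satisfies $\boldsymbol u\cdot\boldsymbol v_j=1$ for all $j\ne i$, so it has at most $k$ outliers. Observation 1 with $B=r^2$ gives the first claim.

For the second, take $r=\min(\lceil k/2\rceil,\lfloor U\rfloor)$. Then $r\ge\min(k,U)/2$, $k+1-r\ge k/2$, and $\lfloor U^2\rfloor+k\ge U^2$. □

The quadratic term persists when a fixed number of linear units are combined in any way.

**Theorem 4.** *Let $1\le m\le\min(k/8,\,U^2/4)$. Every deterministic algorithm of width $m$ makes at least*

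$$\lfloor U^2\rfloor+\min\left(\frac{k^2}{24m},\ \frac{kU}{6\sqrt m}\right)$$

*mistakes on some $(U,k)$-sequence.*

**Proof.** Let $j=\lfloor\min(k/(4m),\,U/\sqrt m)\rfloor$, so that $j\ge2$. Work in the first $N=jm$ coordinates, and let $\mathbf 1$ be the all-ones vector there. On trial $t$, consider the polytope of all $\boldsymbol p\in[0,j]^N$ such that

$$\sum_ip_i=N,\qquad \boldsymbol w_{t,a}\cdot(\mathbf 1-\boldsymbol p)=0\quad(1\le a\le m).$$

It contains $\mathbf 1$, so it has a vertex $\boldsymbol p$. There are $m+1$ equations, so at most $m+1$ coordinates of this vertex lie strictly between $0$ and $j$. At most $m$ coordinates equal $j$, and if exactly $m$ do, the rest are zero. Hence $\boldsymbol p$ has at most $2m$ nonzero coordinates.

Let $\boldsymbol z=(\mathbf 1-\boldsymbol p)/(j\sqrt m)$. Its length is at most 1, because

$$\|\mathbf 1-\boldsymbol p\|^2=\|\boldsymbol p\|^2-N\le jN=j^2m.$$

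All $m$ linear units vanish on $\pm\boldsymbol z$, so the algorithm gives these two examples the same prediction. Present whichever of $(\boldsymbol z,1)$ and $(-\boldsymbol z,-1)$ causes a mistake.

The vector $\boldsymbol u_i=j\sqrt m\,\boldsymbol e_i$ satisfies $\boldsymbol u_i\cdot\boldsymbol z=1-p_i$. Each trial is therefore an outlier for at most $2m$ of these $N$ vectors. After $\lceil jk/2\rceil$ trials, their average number of outliers is at most $k+1/j<k+1$, so one of them has at most $k$.

Apply Observation 1 with $B=j^2m$, which is at most $\min(U^2,jk/4)$. The total number of mistakes is at least $\lfloor U^2\rfloor+jk/4$. The theorem follows because $\lfloor x\rfloor\ge2x/3$ for $x\ge2$. □

### 3.2. An example for Perceptron

The Perceptron classification algorithm starts at $\mathbf 0$ and adds $\eta\boldsymbol z_t$ after each mistake. Its number of mistakes $M$ satisfies $M\le\text{Abs-Loss}(\boldsymbol u,S)+\|\boldsymbol u\|\sqrt M$ for every $\boldsymbol u$ [12, Corollary 1]. On a $(U,k)$-sequence, this gives

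$$M\le U^2+2(U+1)k.\tag{1}$$

The order of the second term cannot be reduced without changing the algorithm.

**Theorem 5.** *If $U$ is an integer, then the Perceptron algorithm, with any $\eta>0$, makes $U^2+(U+1)k$ mistakes on some $(U,k)$-sequence.*

**Proof.** Let $\boldsymbol u=\boldsymbol e_1+\cdots+\boldsymbol e_{U^2}$ and $\boldsymbol v=\boldsymbol u/U$. Present $(\boldsymbol v,-1)$, followed by $U$ copies of $(\boldsymbol v/U,1)$. All $U+1$ trials are mistakes, only the first is an outlier, and the weight vector returns to $\mathbf 0$. Use this block $k$ times, and then present $(\boldsymbol e_i,1)$ for $1\le i\le U^2$. □

### 3.3. A bound for the Exponentiated Update setting

Suppose that every example has entries in $[-1,1]$, and that the comparison vector has nonnegative weights with sum $U_E$. In Theorem 7 of [4], the coefficient of $k$ then tends to $U_E+1$ as the learning rate tends to zero. No deterministic linear algorithm has a smaller coefficient.

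**Theorem 6.** *Let $U_E$ be a positive integer and $n=U_E+1$. Every deterministic linear algorithm can be forced to make $(U_E+1)(k+1)-1$ mistakes in this setting, while some comparison vector misclassifies at most $k$ trials and has zero absolute loss on the rest.*

**Proof.** Let $\boldsymbol v_i$ have $-1$ in coordinate $i$ and $1/U_E$ elsewhere. These $n$ vectors sum to zero, so some $(\boldsymbol v_i,1)$ causes a mistake on every trial. After $n(k+1)-1$ trials, some $\boldsymbol v_i$ has appeared at most $k$ times. Take $\boldsymbol u=U_E\boldsymbol e_i$. □

## 4. Mistake bounds for linear algorithms

This section shows that Theorem 3 is tight. The Freezing algorithm is given in Fig. 1. It stores the signed examples on which it has erred, numbered $\boldsymbol z_1,\ldots,\boldsymbol z_M$ in this section. Each has a threshold $c_j\le1$ and a *residual*

$$r_j(\boldsymbol v)=\boldsymbol v\cdot\boldsymbol z_j-c_j.$$

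An index $j$ is either *active* ($j\in A$) or *frozen* ($j\in F$). A frozen index has a fixed coefficient $\alpha_j$. The algorithm maintains the objectives

$$J_0(\boldsymbol v)=\|\boldsymbol v\|^2+\sum_{j\in A}\big(\kappa r_j(\boldsymbol v)^2-2r_j(\boldsymbol v)\big)-2\sum_{j\in F}\alpha_jr_j(\boldsymbol v),$$

$$J_i(\boldsymbol v)=J_0(\boldsymbol v)+2Kr_i(\boldsymbol v)+G\qquad(i\in F).$$

For $i\in\{0\}\cup F$, let $\boldsymbol v_i$ be the minimizer of $J_i$, and let $V_i=J_i(\boldsymbol v_i)$. The objective $J_i$ represents the guess that $\boldsymbol z_i$ is the worst outlier. It discounts that one example heavily enough to cover all $k$ outliers, so sets of outliers never have to be enumerated.

> **Algorithm Freezing($k$)**
>
> **Parameters:** an integer $k\ge1$. Let $K=2k$, $\kappa=1/(4K)$, $\lambda=1/(20K)$ and $G=5K^2+74K$.
>
> **Initialization:** $A=F=\emptyset$.
>
> **Prediction:** Let $p_i$ be the probability distribution on $\{0\}\cup F$ proportional to $e^{-\lambda V_i}$. Predict with $\boldsymbol w=\sum_ip_i\boldsymbol v_i$.
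>
> **Update:** After a mistake with signed example $\boldsymbol z$:
> 1. Store $\boldsymbol z$ as active, with threshold $1+\boldsymbol w\cdot\boldsymbol z$, and recompute $\boldsymbol v_0$.
> 2. Freeze each active $j$ with $|r_j(\boldsymbol v_0)|\ge2K$, setting $\alpha_j=1-\kappa r_j(\boldsymbol v_0)$.

Fig. 1. Freezing algorithm.

All the objectives have the same quadratic part, with matrix $\Sigma=I+\kappa\sum_{j\in A}\boldsymbol z_j\boldsymbol z_j^{\mathsf T}\succeq I$. Completing the square gives $\boldsymbol v_i=\boldsymbol v_0-K\Sigma^{-1}\boldsymbol z_i$ for $i\in F$, and hence

$$\|\boldsymbol v_i-\boldsymbol v_0\|\le K,\qquad V_i\ge V_0+2Kr_i(\boldsymbol v_0)-K^2+G.\tag{2}$$

Freezing an index $j$ with $\rho=r_j(\boldsymbol v_0)$ adds

$$\kappa\rho^2-\kappa\big(r_j(\boldsymbol v)-\rho\big)^2\tag{3}$$

to every existing objective. This function has zero gradient at $\boldsymbol v_0$, and $J_0$ remains strictly convex. Thus freezing does not move $\boldsymbol v_0$.

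**Lemma 7.** *Between trials, $|r_j(\boldsymbol v_0)|<2K$ for all active $j$. When $j$ is frozen, $|r_j(\boldsymbol v_0)|\le2K+2$, and so $0\le\alpha_j\le2$.*

**Proof.** Step 2 enforces the first claim. In Step 1, let $\rho$ be the new example's residual at the old $\boldsymbol v_0$. By (2), $|\rho|=|(\boldsymbol v_0-\boldsymbol w)\cdot\boldsymbol z-1|\le K+1$.

The minimizer $\boldsymbol v_0$ moves by $(1-\kappa\rho)\Sigma^{-1}\boldsymbol z$, where $\Sigma$ is the updated matrix. This vector has length at most 2. Afterwards the old active residuals are at most $2K+2$ in magnitude, and the new one is at most $K+3\le2K+2$. Finally, $\kappa(2K+2)\le1$. □

**Lemma 8.** *After $M$ mistakes, $V_i\ge M$ for every $i\in\{0\}\cup F$.*

**Proof.** Let $Z=\sum_ie^{-\lambda V_i}$, which is initially 1. It suffices to show that Step 1 multiplies $Z$ by at most $e^{-\lambda}$, and that freezing does not increase $Z$.

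For Step 1, let $d_i=(\boldsymbol v_i-\boldsymbol w)\cdot\boldsymbol z$. Then $\sum_ip_id_i=0$, and $|d_i|\le2K$ by (2). If the new example has residual $r$ at $\boldsymbol v$, then $(\boldsymbol v-\boldsymbol v_i)\cdot\boldsymbol z=r+1-d_i$. Since $\Sigma\succeq I$, the old objective satisfies $J_i(\boldsymbol v)\ge V_i+(r+1-d_i)^2$. Therefore $V_i$ increases by at least

$$\min_r\big[(r+1-d_i)^2+\kappa r^2-2r\big]=1-2d_i+\frac{\kappa}{1+\kappa}d_i^2\ge1-2d_i+4\lambda d_i^2.$$

Apply the inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$, with $x=2\lambda d_i$. It shows that $Z$ is multiplied by at most

$$e^{-\lambda}\sum_ip_i(1+2\lambda d_i)=e^{-\lambda}.$$

Now freeze one index $j$. By (2), each new minimizer is within distance $K$ of the unchanged $\boldsymbol v_0$. At such a point, (3) is at least $\kappa(4K^2-K^2)=3K/4$. So every existing $V_i$ increases by at least $3K/4$.

By (2) and Lemma 7, the new objective satisfies

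$$V_j\ge V_0-2K(2K+2)-K^2+G=V_0+70K.$$

Thus $Z$ is multiplied by at most $e^{-3/80}(1+e^{-7/2})$. This is less than 1, because $e^{-7/2}<3/80$. □

**Theorem 9.** *If $\boldsymbol u$ has at most $k$ outliers on $S$, then*

$$\text{0-1-Loss}(\text{Freezing}(k),S)\le\|\boldsymbol u\|^2+24k^2+148k.$$

**Proof.** Consider the final state, after $M$ mistakes. Define $\alpha_j=1-\kappa r_j(\boldsymbol v_0)$ for the active indices also. By Lemma 7, all coefficients lie in $[0,2]$. Let

$$L(\boldsymbol v)=\|\boldsymbol v\|^2-2\sum_{j=1}^M\alpha_jr_j(\boldsymbol v).$$

This is the result of freezing every active index in $J_0$. By (3), its minimizer is $\boldsymbol v_0$ and its minimum is at least $V_0$. Writing $D=\|\boldsymbol u-\boldsymbol v_0\|$, it follows that $L(\boldsymbol u)\ge V_0+D^2$.

Let $R$ be the largest of $0,-r_1(\boldsymbol v_0),\ldots,-r_M(\boldsymbol v_0)$. If $j$ is not an outlier, then $r_j(\boldsymbol u)\ge1-c_j\ge0$. If it is an outlier, then $r_j(\boldsymbol u)\ge-R-D$. The coefficients of the outliers sum to at most $2k=K$. Hence

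$$\|\boldsymbol u\|^2=L(\boldsymbol u)+2\sum_j\alpha_jr_j(\boldsymbol u)\ge V_0+D^2-2K(R+D)\ge V_0-2KR-K^2.$$

If $R\le2K$, then Lemma 8 gives $V_0-2KR\ge M-4K^2\ge M-G$. Otherwise $R=-r_i(\boldsymbol v_0)$ for a frozen $i$, and Lemma 8 gives

$$V_0-2KR+G=J_i(\boldsymbol v_0)\ge V_i\ge M.$$

In both cases $M\le\|\boldsymbol u\|^2+G+K^2$, which is the stated bound. □

Each update takes a number of arithmetic operations and exponentials polynomial in $n$ and $M$. Using Freezing when $k\le U$, and the Perceptron algorithm with (1) otherwise, matches Theorem 3.

**Corollary 10.** *Let $U\ge1$, $k\ge1$ and $n\ge\lfloor U^2\rfloor$. The optimal mistake bound $M^*$ of deterministic linear algorithms on $(U,k)$-sequences satisfies*

$$\tfrac14k\min(k,U)\le M^*-U^2\le172k\min(k,U).$$

## 5. Mistake bounds for unrestricted algorithms

This section shows that Theorem 2 is tight. The Mixture algorithm is given in Fig. 2. It has one expert for each real sequence $\xi=(\xi_1,\xi_2,\ldots)$, and that expert adds $\xi_t$ to its $t$th step size. The notation $E_\xi$ denotes integration over independent $\xi_t$ with density

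$$p(x)=\frac3{2b}\left(1+\frac{|x|}b\right)^{-4}.$$

The algorithm uses the value of this integral, so it is deterministic. The density has mean 0 and variance $b^2$, and it satisfies

$$p(x+\mu)\ge p(x)\,(1+|\mu|/b)^{-4}.\tag{4}$$

Thus typical perturbations are small, while a large correction has only a logarithmic cost. Let $\operatorname{clip}(a)=\max(-1,\min(1,a))$. In this section, $t$ counts only the trials on which an update is made.

> **Algorithm Mixture($\tau$)**
>
> **Parameters:** a threshold $\tau\in\{0,1/2\}$. Let $\kappa=1/12500$ and $b=1/1200$.
>
> **Initialization:** $t=1$ and $\Sigma_1=I$. Every expert has $\boldsymbol w_1=\mathbf 0$ and weight $W_1=1$.
>
> **Prediction:** On example $\boldsymbol x$, predict $\widehat y=E_\xi[W_t\operatorname{clip}(\boldsymbol w_t\cdot\boldsymbol x)]/E_\xi[W_t]$.
>
> **Update:** If the label satisfies $y\widehat y\le\tau$, let $\boldsymbol z_t=y\boldsymbol x$, $\boldsymbol q_t=\Sigma_t^{-1}\boldsymbol z_t$ and $\Sigma_{t+1}=\Sigma_t+\kappa\boldsymbol z_t\boldsymbol z_t^{\mathsf T}$. Each expert computes $g_t=\operatorname{clip}(\boldsymbol w_t\cdot\boldsymbol z_t)$ and sets
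> $$\boldsymbol w_{t+1}=\boldsymbol w_t+(1-g_t+\xi_t)\boldsymbol q_t,\qquad W_{t+1}=W_t(1+g_t/8).$$
> Then increase $t$ by 1.

Fig. 2. Mixture algorithm.

The bounds use an absolute loss that is capped on each trial:

$$\text{Cap-Loss}(\boldsymbol u,S)=\sum_i\min\big(5\,\text{Abs-Loss}(\boldsymbol u,S_i),\,120\big).$$

**Lemma 11.** *Suppose Mixture makes $T$ updates on $S$, with predictions $\widehat y_t$ and labels $y_t$ on those trials. Then, for every $\boldsymbol u$,*

$$\sum_{t=1}^T(1-2y_t\widehat y_t)\le\|\boldsymbol u\|^2+\text{Cap-Loss}(\boldsymbol u,S).$$

**Proof.** Because clip is odd, $E_\xi[W_{t+1}]=E_\xi[W_t](1+y_t\widehat y_t/8)$. Therefore

$$16\ln E_\xi[W_{T+1}]\le2\sum_ty_t\widehat y_t.\tag{5}$$

It remains to bound the left side from below. The vectors $\boldsymbol z_t$ and $\boldsymbol q_t$ are determined by $S$ and do not depend on $\xi$. Let $s_t=\boldsymbol z_t\cdot\boldsymbol q_t$, which lies in $[0,1]$.

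*Change of variables.* Given $\nu\in\mathbb R^T$, define an expert $\xi$ recursively. Once $\xi_1,\ldots,\xi_{t-1}$ are defined, so are its $\boldsymbol w_t$ and $g_t$. Put

$$\overline{\boldsymbol w}_t=\boldsymbol w_t-\sum_{j<t}\nu_j\boldsymbol q_j,\qquad \varepsilon_t=\sum_{j<t}\nu_j\,\boldsymbol q_j\cdot\boldsymbol z_t,$$

$$\delta_t=(\boldsymbol u-\overline{\boldsymbol w}_t)\cdot\boldsymbol z_t=\boldsymbol u\cdot\boldsymbol z_t-\boldsymbol w_t\cdot\boldsymbol z_t+\varepsilon_t.$$

Let $\mu_t=0$ if $|\delta_t|\le28$, and let $\mu_t=\delta_t-(1-g_t)$ otherwise. Set $\xi_t=\nu_t+\mu_t$.

Each $\mu_t$ is a measurable function of $\nu_1,\ldots,\nu_{t-1}$. The map $\nu\mapsto\xi$ is therefore a bijection, and by Fubini's theorem it preserves Lebesgue measure. Let the $\nu_t$ be independent with density $p$. Then

$$E_\xi[W_{T+1}]=E_\nu\left[\prod_t\Big(1+\frac{g_t}8\Big)\frac{p(\nu_t+\mu_t)}{p(\nu_t)}\right]\ge E_\nu\big[e^{Y/16}\big],\tag{6}$$

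where

$$Y=\sum_t\left(2g_t-\frac{g_t^2}4-64\ln\Big(1+\frac{|\mu_t|}b\Big)\right).$$

The inequality uses (4) and $\ln(1+x)\ge x-x^2$ for $|x|\le1/8$.

*Progress toward $\boldsymbol u$.* Define the distance $d_t=(\boldsymbol u-\overline{\boldsymbol w}_t)^{\mathsf T}\Sigma_t(\boldsymbol u-\overline{\boldsymbol w}_t)$. With $\gamma_t=1-g_t+\mu_t$, the update gives $\overline{\boldsymbol w}_{t+1}=\overline{\boldsymbol w}_t+\gamma_t\boldsymbol q_t$. Expanding the square,

$$d_t-d_{t+1}=2\gamma_t\delta_t-\gamma_t^2s_t-\kappa(\delta_t-\gamma_ts_t)^2.$$

Lemma A.1 in Appendix A is a lower bound on the sum of this quantity and the $t$th term of $Y$. Apply it with $\rho=\boldsymbol u\cdot\boldsymbol z_t$ and $a=\boldsymbol w_t\cdot\boldsymbol z_t$, and sum over $t$. Since $d_1=\|\boldsymbol u\|^2$ and $d_{T+1}\ge0$,

$$Y\ge T-\|\boldsymbol u\|^2-\text{Cap-Loss}(\boldsymbol u,S)+\sum_t\left(2\varepsilon_t-5\varepsilon_t^2+\frac{1-s_t}{20}\right).\tag{7}$$

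*Cost of the perturbations.* The Sherman–Morrison formula gives

$$\Sigma_j^{-1}-\Sigma_{j+1}^{-1}=\frac{\kappa\,\boldsymbol q_j\boldsymbol q_j^{\mathsf T}}{1+\kappa s_j}.$$

Summing over $j<t$ yields

$$\sum_{j<t}(\boldsymbol q_j\cdot\boldsymbol z_t)^2\le\frac{1+\kappa}\kappa\,\boldsymbol z_t^{\mathsf T}(I-\Sigma_t^{-1})\boldsymbol z_t\le12501\,(1-s_t).$$

Hence $5E_\nu[\varepsilon_t^2]\le62505\,b^2(1-s_t)\le(1-s_t)/20$. Also $E_\nu[\varepsilon_t]=0$. The last sum in (7) therefore has nonnegative expectation.

Substituting (7) into (6) and applying Jensen's inequality gives

$$16\ln E_\xi[W_{T+1}]\ge T-\|\boldsymbol u\|^2-\text{Cap-Loss}(\boldsymbol u,S).$$

Together with (5), this proves the lemma. □

**Theorem 12.** *For every sequence $S$ and every vector $\boldsymbol u$,*

$$\text{0-1-Loss}(\text{Mixture}(0),S)\le\|\boldsymbol u\|^2+\text{Cap-Loss}(\boldsymbol u,S).$$

*In particular, Mixture$(0)$ makes at most $U^2+120k$ mistakes on every $(U,k)$-sequence.*

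**Proof.** With $\tau=0$, the updates are exactly the mistakes, and each contributes at least 1 to the sum in Lemma 11. Only outliers contribute to the capped loss. □

A direct mixture over the possible positions of the outliers would pay the logarithm of their number, which is of order $\ln U$ even for $k=1$. Mixture avoids this cost because every expert is perturbed on every update. The perturbations affect a later prediction only through its correlations with earlier examples, and the term $(1-s_t)/20$ in (7) pays for that effect.

## 6. Randomized classification algorithms

The randomized rule of [4, Section 6] predicts the label 1 with probability $\widehat y+1/2$, truncated to $[0,1]$. In the separable case it gives the Perceptron algorithm an expected mistake bound of $U^2/2$ [4, Theorem 11]. The same rule applies to Mixture. The sequence $S$ is assumed not to depend on the random predictions.

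**Theorem 13.** *Under the randomized rule, for every $S$ and $\boldsymbol u$,*

$$E\big[\text{0-1-Loss}(\text{Mixture}(1/2),S)\big]\le\frac{\|\boldsymbol u\|^2+\text{Cap-Loss}(\boldsymbol u,S)}2.$$

*On a $(U,k)$-sequence, this is at most $U^2/2+60k$.*

**Proof.** If a trial causes no update, then $y\widehat y>1/2$ and the predicted label is certainly correct. If it causes an update, the probability of a mistake is at most $1/2-y\widehat y$. Sum over the updates and apply Lemma 11. □

By Theorem 2, both this bound and that of Theorem 12 are optimal for $n\ge\lfloor U^2\rfloor$, apart from rounding and the constant multiplying $k$.

## 7. Conclusion

This paper has determined the order of the term that $k$ outliers add to the Perceptron mistake bound in high dimension. It is $kU$ for the Perceptron algorithm, $k\min(k,U)$ for the best deterministic linear algorithm, and $k$ for the best unrestricted algorithm. The charge made by the absolute loss analysis is thus necessary for deterministic linear algorithms once $k$ reaches the order of $U$, and it is avoidable for smaller $k$.

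Several questions remain. The constants in the upper bounds are far from those in the lower bounds. Theorem 4 is shown to be tight only for fixed width. Freezing needs a bound on $k$, and no efficient way of evaluating Mixture is given. Finally, both upper bounds use Euclidean geometry, and it would be interesting to know whether the Exponentiated Update mistake bound can also be kept at a constant cost per outlier.

## Appendix A. Inequality for Mixture

Here $\kappa=1/12500$ and $b=1/1200$.

**Lemma A.1.** *Let $\rho,a,\varepsilon$ be real numbers and $s\in[0,1]$. Put*

$$g=\operatorname{clip}(a),\qquad h=1-s,\qquad\ell=\max(0,1-\rho),\qquad\delta=\rho-a+\varepsilon.$$

*Let $\mu=0$ if $|\delta|\le28$, and $\mu=\delta-(1-g)$ otherwise. Let $\gamma=1-g+\mu$ and $\Delta=\delta-\gamma s$. Define*

$$P=2\gamma\delta-\gamma^2s-\kappa\Delta^2+2g-\frac{g^2}4-64\ln\Big(1+\frac{|\mu|}b\Big),\qquad Q=1+2\varepsilon-5\varepsilon^2+\frac h{20}.$$

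*Then $P\ge Q-\min(5\ell,120)$.*

**Proof.** In all cases, $Q\le5/4$ and $2g-g^2/4\ge-9/4$.

First suppose $|\delta|>28$. Then $\gamma=\delta$, and the first three terms of $P$ sum to $\delta^2(1+h-\kappa h^2)\ge\delta^2$. Also $|\mu|\le|\delta|+2$. The function $x^2-64\ln(1+1200(x+2))$ is increasing for $x\ge28$ and exceeds 100 at $x=28$. So $P\ge Q$.

Now suppose $|\delta|\le28$. Then $\mu=0$, $\gamma=1-g\in[0,2]$, $|\Delta|\le30$ and $\kappa\Delta^2\le0.072$. It follows that

$$P\ge-112-4-0.072-2.25\ge Q-120.$$

It remains to show that $P\ge Q-5\ell$. Let $\beta=\rho-1+g-a$ and $\beta_+=\max(\beta,0)$. Then $\delta=\beta+\gamma+\varepsilon$ and $\Delta=\beta+\varepsilon+\gamma h$. Substitution gives

$$P=1+\tfrac34g^2+2\gamma\beta+2\varepsilon-2g\varepsilon+\gamma^2h-\kappa\Delta^2.$$

If $\gamma>0$, then $a<1$, so $g\ge a$ and $\beta\ge-\ell$. Thus $2\gamma\beta\ge2\gamma\beta_+-4\ell$, and this also holds when $\gamma=0$. Using $2g\varepsilon\le g^2/4+4\varepsilon^2$,

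$$P-Q\ge\frac{g^2}2+2\gamma\beta_++\gamma^2h+\varepsilon^2-\kappa\Delta^2-\frac h{20}-4\ell.\tag{A.1}$$

If $g\ge1/2$, then $g^2/2\ge0.125>0.072+0.05$, and (A.1) is at least $-4\ell$.

If $g<1/2$, then $\gamma>1/2$ and $|\beta|\le\beta_++\ell$. In this case,

$$\Delta^2\le|\Delta|\,(|\beta|+2h+|\varepsilon|)\le30(|\beta|+2h)+\frac{\Delta^2+\varepsilon^2}2.$$

So $\Delta^2\le60|\beta|+120h+\varepsilon^2$, and therefore

$$\kappa\Delta^2\le\beta_++\ell+\frac h{100}+\varepsilon^2.$$

Since $2\gamma\ge1$ and $\gamma^2\ge1/4$, (A.1) is at least $-5\ell$. □
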